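# On the size of the solvability set of perturbed optimization problems in uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a uniformly convex Banach space, $Z\subseteq X$ a nonempty closed set, $J:Z\to\mathbb R$ lower semicontinuous and bounded from below, and $p\geqslant1$. The set $S$ of all $x$ for which $\inf_{z\in Z}\{\|x-z\|^p+J(z)\}$ is attained is known to be residual. We prove that a generic continuous curve lies entirely in $S$, and that nothing of this kind holds for surfaces. For each $p>1$ we construct a uniformly convex norm on $\ell_p(\ell_2)$, arbitrarily close to the usual one, and data $Z,J$ such that $S$ contains no compact set of topological dimension greater than one. This set $S$ is moreover both Gauss null and $\Gamma$-null. For best approximation, we obtain an almost Hilbertian uniformly convex norm and a closed set for which the points having a nearest point form a Gauss null and $\Gamma$-null set with no compact subset of dimension greater than two. For the Hilbert norm itself, nearest points are known to exist $\Gamma$-almost everywhere.

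*Keywords:* Perturbed optimization problem; Best approximation; Uniformly convex space; Topological dimension; $\Gamma$-null set

## 1. Introduction

Throughout, $X$ is a real Banach space, $Z\subseteq X$ is nonempty and closed, $J:Z\to\mathbb R$ is lower semicontinuous and bounded from below, and $p\geqslant1$. As in [16], $\min_J(x,Z)$ stands for the problem

$$\text{minimize}\quad \|x-z\|^p+J(z)\quad\text{over } z\in Z. \tag{1.1}$$

We call the set $S(Z,J)$ of those $x\in X$ for which (1.1) has a solution the *solvability set*. For $J\equiv0$ it does not depend on $p$, and consists of the points that have a nearest point in $Z$.

In uniformly convex spaces the solvability set is residual. This goes back to Stechkin [19] for $J\equiv0$, to Baranger [3] for $p=1$, and to Bidaut [4] for $p>1$. Lau [11] treated best approximation in reflexive Kadec spaces, and Peng, Li and Yao [16] treated (1.1) for relatively boundedly weakly compact subsets of Kadec spaces. A residual set can be very thin, and much later work has aimed at stronger notions of largeness. In uniformly convex spaces, $\sigma$-porosity of the exceptional set was obtained by De Blasi, Myjak and Papini [6] for $J\equiv0$ and by Li and Peng [12] for $p=1$; see also [5,18].

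Two natural questions are not answered by these results. The first is whether (1.1) is solvable *almost everywhere*. Duda [7], using a construction of Matoušek and Matoušková [15], showed that for Gaussian measures this fails already in $\ell_2$. The $\Gamma$-null sets of Lindenstrauss and Preiss behave better. If $X=\ell_2$ and $p=2$, then $\|x\|^2$ minus the optimal value of (1.1) is a continuous convex function of $x$. It is Fréchet differentiable $\Gamma$-almost everywhere by [13], and minimizing sequences converge at its points of Fréchet differentiability. To our knowledge, it has not been decided whether $\Gamma$-almost everywhere solvability extends to uniformly convex spaces.

The second question is which *continuous families* of data can be solved simultaneously. When $p=1$ or $J\equiv0$,

$$z\text{ solves }\min\nolimits_J(x,Z)\quad\Longrightarrow\quad z\text{ solves }\min\nolimits_J(y,Z)\text{ for each }y\in[x,z], \tag{1.2}$$

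so the solvability set contains segments. It is pointed out in [16, Section 4] that (1.2) fails for general $J$ when $p>1$.

In the present paper we answer the first question in the negative, and we find the exact number of parameters that can be guaranteed in the second. We first prove a substitute for (1.2): if $X$ is uniformly convex and $p\geqslant1$, then a generic continuous curve lies entirely in $S(Z,J)$ (Theorem 3.1). Our main result is that, for each $p>1$, there are an arbitrarily small uniformly convex renorming of $\ell_p(\ell_2)$, a closed set $Z$ and a bounded function $J$ such that $S(Z,J)$ is Gauss null, is $\Gamma$-null, and contains no compact set of dimension greater than one (Theorem 4.1). In particular, this residual set contains no topological disc. For $J\equiv0$ the same holds, with dimension two in place of one, in an arbitrarily small uniformly convex renorming of $\ell_2$ (Theorem 4.2). The norms in these examples are not smooth.

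Several ideas used below have predecessors. For $J\equiv0$, connectedness arguments based on (1.2) are classical in the work of Vlasov, Konyagin and Tsar'kov; see the surveys [1,2]. Holes placed in mutually orthogonal directions, whose sections are estimated by square summability, appear in [15,17] and in [14]. The absorption of small sets into large ones in Lemma 2.1 is a familiar device in metric dimension theory, cf. [10]. The main new ingredient is a uniformly convex ball with infinitely many lopsided vertices (Example 2.1). It allows us to confine the solvability set to a system of cones which can meet only at very different heights.

## 2. Preliminaries

Closed and open balls are denoted by $\mathbf B(x,r)$ and $\mathbf U(x,r)$. Put $g_z(x)=\|x-z\|^p+J(z)$. For a nonempty set $A\subseteq Z$, let

$$f_A(x)=\inf_{z\in A}g_z(x),\qquad A(x,\delta)=\{z\in A:\ g_z(x)\leqslant f_A(x)+\delta\},\qquad \chi_A(x)=\inf_{\delta>0}\chi(A(x,\delta)).$$

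Here $\chi(B)$ is the infimum of all $r$ such that finitely many balls of radius $r$ cover $B$. The sets $A(x,1)$ are locally uniformly bounded, and the functions $g_z$ are equi-Lipschitz when $x$ and $z$ stay in bounded sets. Hence $f_A$ is continuous and $\chi_A$ is upper semicontinuous.

**Definition 2.1.** The problem $\min_J(x,Z)$ is *approximatively compact* if each of its minimizing sequences has a convergent subsequence. The set of all such $x$ is denoted by $G(Z,J)$.

Thus $G(Z,J)=\{x:\chi_Z(x)=0\}$, and $G(Z,J)\subseteq S(Z,J)$.

**Definition 2.2.** Let $X$ be separable. Give $[0,1]^{\mathbb N}$ the product Lebesgue measure $\mathcal L$. Let $\Gamma(X)$ be the Fréchet space of continuous maps $\gamma:[0,1]^{\mathbb N}\to X$ with continuous partial derivatives $D_i\gamma$, under uniform convergence of $\gamma$ and of each $D_i\gamma$. A Borel set $W\subseteq X$ is

(i) *Gauss null* if it is null for every nondegenerate Gaussian measure on $X$;

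(ii) *$\Gamma$-null* [13] if $\mathcal L(\gamma^{-1}(W))=0$ for residually many $\gamma\in\Gamma(X)$.

Subsets of such Borel sets are given the same names.

We need the following facts about covering dimension, see [8], and a theorem of Figiel [9].

**Proposition 2.1.** *Let $K$ be a compact metric space.*

(i) *$\dim K\leqslant n$ if and only if $K$ has open covers of arbitrarily small mesh in which no point belongs to more than $n+1$ members. If $K$ is totally disconnected, then $\dim K\leqslant0$.*

(ii) *If $K$ is a finite union of compact sets of dimension at most $n$, then $\dim K\leqslant n$.*

(iii) *If all fibres of a continuous function $K\to\mathbb R$ have dimension at most $n$, then $\dim K\leqslant n+1$.*

**Proposition 2.2.** *If $Y$ has modulus of convexity of power type $2$ and $1<p<\infty$, then $\ell_p(Y)$ has modulus of convexity of power type $\max\{2,p\}$.*

The next example is the building block of Section 4. Given $p>1$, we fix the constants

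$$q=\max\{2,p\},\qquad \Lambda=8^q,\qquad \theta=\frac1{18\Lambda}. \tag{2.1}$$

**Example 2.1.** Consider a Hilbert space with norm $|\cdot|$ and orthonormal basis $e_0,e_1,\dots$. Write $w(i)=\langle w,e_i\rangle$ and $\hat w=w-w(0)e_0$. Let $0<\kappa\leqslant1$, $a=\kappa\theta$, and $v_j=e_0-ae_j$ for $j\geqslant1$. Put

$$\Xi=\{\xi:\ |\xi|\leqslant2,\ |\langle\xi,v_i\rangle|\leqslant1\text{ for all }i\geqslant1\},\qquad N(w)=\sup_{\xi\in\Xi}\langle\xi,w\rangle .$$

Let $Y$ be this space with the norm $\|w\|=(|w|^2+\kappa N(w)^2)^{1/2}$. Finally, let

$$\mu(s)=1+\kappa-\kappa as,\qquad M=\{\mu(s):\ 2\theta\leqslant s\leqslant3\theta\}\subseteq[1,2].$$

Then the following assertions hold.

(1) $|w|\leqslant\|w\|\leqslant\sqrt{1+4\kappa}\,|w|$, and $Y$ has modulus of convexity of power type $2$. All the vectors $v_j$ have the same norm $c=\sqrt{1+a^2+\kappa}\leqslant2$.

(2) Suppose that $h\in Y$, $j\geqslant1$, $\sigma>0$, $b>0$ and $\mu\in M$ satisfy

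$$c\big(\|h+\sigma v_j\|-c\sigma\big)+b\leqslant\mu h(0). \tag{2.2}$$

Then $t=h(j)$ satisfies

$$0<b\leqslant t,\qquad |\hat h|\leqslant3t,\qquad |h(0)|\leqslant5t/a,\qquad h(i)\leqslant4\theta t\quad\text{for } i\neq0,j. \tag{2.3}$$

**Proof.** We have $N\leqslant2|\cdot|$, and $N(v_j)=1$ because $e_0\in\Xi$. Since $N^2$ is convex,

$$\Big\|\frac{u+w}2\Big\|^2\leqslant\frac{\|u\|^2+\|w\|^2}2-\frac{|u-w|^2}4 .$$

This proves (1).

To prove (2), let $s\in[\theta,4\theta]$, and let $\omega$ be orthogonal to $e_0$ and $e_j$, with $|\omega|\leqslant1$ and $\omega(i)\geqslant-s$ for all $i$. Put $\xi=(1-as)e_0-se_j+\omega$. Then $|\xi|\leqslant2$, $\langle\xi,v_j\rangle=1$, and

$$\langle\xi,v_i\rangle=1-as-a\omega(i)\in[1-2a,1]\quad\text{for } i\neq j .$$

Thus $\xi\in\Xi$. By the Cauchy–Schwarz inequality,

$$\langle v_j+\kappa\xi,w\rangle\leqslant|v_j||w|+\kappa N(w)\leqslant c\|w\|\quad\text{for each } w\in Y,$$

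while $\langle v_j+\kappa\xi,v_j\rangle=c^2$. Taking $w=h+\sigma v_j$ and using (2.2), we get

$$b+(\mu(s)-\mu)h(0)+\kappa\langle\omega,h\rangle\leqslant\kappa(\theta+s)t. \tag{2.4}$$

Write $\mu=\mu(s_0)$ with $s_0\in[2\theta,3\theta]$, and first take $s=s_0$. The choice $\omega=0$ gives $t>0$ and $b\leqslant t$. The choice $\omega=e_i$ gives $h(i)\leqslant4\theta t$. The supremum over $|\omega|\leqslant2\theta$ gives $|\hat h-te_j|\leqslant2t$, so $|\hat h|\leqslant3t$. Finally, $s=s_0\pm\theta$ and $\omega=0$ give $a|h(0)|\leqslant5t$. □

What matters in (2.3) is that the one-sided bound $4\theta t$ is much smaller than the width $3t$. It will be used through the following lemma. A *chain* in an indexed family of sets is a finite sequence of members with distinct indices in which consecutive members intersect.

**Lemma 2.1.** *Let $\varrho$ and $\varrho_1$ be pseudometrics on a set. Let $\mathcal A$ be an indexed family of nonempty subsets, each with a scale $s(A)\in(0,s_*]$. Suppose that*

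(a) *$\operatorname{diam}_\varrho A\leqslant13s(A)$ and $\operatorname{diam}_{\varrho_1}A\leqslant Cs(A)^{1/q}$ for each $A\in\mathcal A$;*

(b) *whenever $A,A'$ have distinct indices, $s(A')\leqslant s(A)$ and $\operatorname{dist}_\varrho(A,A')<s(A')/3$, we have $s(A')\leqslant s(A)/\Lambda$.*

*Then the union of any chain has $\varrho_1$-diameter at most $2Cs_*^{1/q}$.*

**Proof.** Let $A_0,\dots,A_m$, $m\geqslant1$, be a chain whose interior members have scale at most $s'=\min\{s(A_0),s(A_m)\}$. We claim that

$$\operatorname{dist}_\varrho(A_0,A_m)<s'/3. \tag{2.5}$$

This is clear for $m=1$. For $m>1$, let $A_l$ be an interior member of largest scale $s''$. By induction, its distances from $A_0$ and from $A_m$ are less than $s''/3$. Hence $s''\leqslant s'/\Lambda$ by (b). By (a) and $\Lambda\geqslant64$,

$$\operatorname{dist}_\varrho(A_0,A_m)\leqslant14s''<s'/3 ,$$

which proves the claim.

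Now take any chain, and a member $A$ of largest scale $s$. On each side of $A$, apply (2.5) to the subchain from $A$ to a member of largest scale on that side. By (b), all members other than $A$ have scale at most $s/\Lambda$. Induction on the length of the chain therefore bounds its $\varrho_1$-diameter by

$$Cs^{1/q}+2\cdot2C(s/\Lambda)^{1/q}\leqslant2Cs^{1/q}.\qquad\square$$

## 3. Minimization problems along curves

In this section $X$ is uniformly convex and $p\geqslant1$. The first lemma says that (1.2) is approximately true on sets where $J$ is almost constant.

**Lemma 3.1.** *For $R,\epsilon>0$ there is $\eta\in(0,1)$ with the following property. Let $A\subseteq Z\cap\mathbf B(0,R)$ be a nonempty set on which $J$ has oscillation at most $\eta$. If $\|x\|\leqslant R$, $0<t\leqslant\eta$ and $z\in A(x,\eta t)$, then*

$$A\big(x+t(z-x),\eta t\big)\subseteq\mathbf B(z,\epsilon).$$

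**Proof.** Otherwise there is a sequence of counterexamples with $\eta\to0$; we omit its index. Let $y=x+t(z-x)$, and let $w\in A(y,\eta t)$ satisfy $\|w-z\|>\epsilon$. We have

$$g_z(x)\leqslant g_w(x)+\eta t,\qquad g_w(y)\leqslant g_z(y)+\eta t. \tag{3.1}$$

Since $\|x-y\|\to0$ and $J(z)-J(w)\to0$, we may assume that $\|x-z\|$ and $\|x-w\|$ tend to a common limit $b\geqslant\epsilon/2$. Let $x^*$ be a norming functional of $w-x$. Adding the inequalities (3.1) and using the convexity of $\|\cdot\|^p$, we obtain

$$\begin{aligned}\big(1-(1-t)^p\big)\|x-z\|^p&\leqslant\|x-w\|^p-\|y-w\|^p+2\eta t\\&\leqslant pt\|x-w\|^{p-1}\langle x^*,z-x\rangle+2\eta t.\end{aligned}$$

Division by $t$ gives $\liminf\langle x^*,z-x\rangle\geqslant b$. Hence $\|(z-x)+(w-x)\|\to2b$, which contradicts uniform convexity. □

**Lemma 3.2.** *Let $R,\epsilon,\eta,A$ be as in Lemma 3.1, and let $O=\{x\in\mathbf U(0,R):\chi_A(x)<2\epsilon\}$. Then $O$ is open, and $O\cap V$ is nonempty and connected for each open ball $V\subseteq\mathbf U(0,R)$.*

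**Proof.** The set $O$ is open because $\chi_A$ is upper semicontinuous. Let $L>0$ be a common Lipschitz constant on $\mathbf B(0,R)$ of the functions $g_z$, $z\in A$. By Lemma 3.1, for $\|x\|\leqslant R$ and $0<t\leqslant\eta$,

$$z\in A(x,\eta t)\quad\Longrightarrow\quad \mathbf U(0,R)\cap\mathbf B\Big(x+t(z-x),\frac{\eta t}{4L}\Big)\subseteq O. \tag{3.2}$$

In particular, $O$ is dense in $\mathbf U(0,R)$.

Suppose that $O\cap V$ is the union of disjoint nonempty open sets $O_1,O_2$. Their closures cover $V$. Hence every segment from $O_1$ to $O_2$ meets $F=V\cap\overline{O_1}\cap\overline{O_2}$. Note that $F\cap O=\emptyset$.

Fix $\bar x\in F$ and $\tau\in(0,\eta]$ with $\mathbf B(\bar x,4R\tau)\subseteq V$. By (3.2), $A(\bar x,\eta\tau)$ is the disjoint union of the sets

$$A_i=\{z\in A(\bar x,\eta\tau):\ \bar x+\tau(z-\bar x)\in O_i\},\qquad i=1,2.$$

Let $V_0$ be the open ball about $\bar x$ of radius $\min\{R\tau,\eta\tau/(4L)\}$. For $x\in V_0$, the Lipschitz bound, (3.2) and the connectedness of balls give

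$$A(x,\eta\tau/2)\subseteq A_1\cup A_2,\qquad x+\tau(z-x)\in O_i\quad\text{for each } z\in A_i. \tag{3.3}$$

For $x\in O_i\cap V_0$, choose $t_x\in(0,\tau/2]$ with $\mathbf B(x,2Rt_x)\subseteq O_i$. If $z\in A(x,\eta t_x)$, then (3.2) shows that the whole segment $[x,x+\tau(z-x)]$ lies in $O\cap V$, and hence in $O_i$. Thus $z\in A_i$ by (3.3). Consequently $A_i\neq\emptyset$, and $f_{A_i}=f_A$ on $O_i\cap V_0$. By continuity and (3.3),

$$f_{A_1}=f_{A_2}=f_A\quad\text{and}\quad\chi_A=\max\{\chi_{A_1},\chi_{A_2}\}\qquad\text{on } F_0=F\cap V_0. \tag{3.4}$$

We claim that $\{\chi_{A_2}<2\epsilon\}$ meets $F_0$ in a dense subset. Let $x'\in F_0$, let $x\in O_1\cap V_0$, and pick $z\in A_2(x,\eta t_x)$. By (3.3), there is $t\in[t_x,\tau]$ with $y=x+t(z-x)\in F$. Lemma 3.1, applied to $A_2$, gives $\chi_{A_2}(y)\leqslant\epsilon$. As $y\notin O$, it follows from (3.2) and (3.4) that

$$\eta t<g_z(x)-f_A(x)\leqslant\eta t_x+2L\|x-x'\|.$$

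Also $2Rt_x\leqslant\|x-x'\|$, since $x'\notin O_1$. Therefore $y\to x'$ as $x\to x'$, and the claim follows.

The same is true for $A_1$. These two dense subsets of $F_0$ are relatively open, so they intersect. By (3.4), a common point lies in $F\cap O$, which is impossible. □

**Theorem 3.1.** *Let $X$ be uniformly convex and $p\geqslant1$. Then the curves whose range is contained in $G(Z,J)$ form a dense $G_\delta$-subset of $C([0,1],X)$. Moreover, $G(Z,J)\cap V$ is path connected for each connected open set $V\subseteq X$.*

**Proof.** For $\epsilon>0$, the set $B_\epsilon=\{\chi_Z\geqslant2\epsilon\}$ is closed. Hence the set $\mathcal C_\epsilon$ of curves that miss $B_\epsilon$ is open. We show that it is dense.

Given a curve $\gamma$, choose $R$ such that every $x$ within distance $1$ of its range satisfies $\|x\|<R$ and

$$Z(x,1)\subseteq\{z\in Z:\ \|z\|\leqslant R,\ |J(z)|\leqslant R\}.$$

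Split the last set into finitely many nonempty sets $A^l$ on which $J$ has oscillation at most the number $\eta$ of Lemma 3.1. For such $x$ and $\delta\leqslant1$ we have $Z(x,\delta)\subseteq\bigcup_lA^l(x,\delta)$, so $\chi_Z(x)\leqslant\max_l\chi_{A^l}(x)$.

Let $O^l$ be the set given by Lemma 3.2 for $A^l$. Among the curves in $\mathbf U(0,R)$, those lying in $O^l$ form an open set. This set is also dense. Indeed, cover successive arcs of a curve by small balls $V_i$, choose points of $O^l$ in their successive intersections, and join these points within the connected open sets $O^l\cap V_i$. Intersecting over $l$, we find members of $\mathcal C_\epsilon$ arbitrarily close to $\gamma$. The first assertion now follows from Baire's theorem.

Suppose that the endpoints of $\gamma$ lie in $G(Z,J)$. Near $0$ and $1$, the curve $\gamma$ keeps a positive distance from $B_\epsilon$. Take a continuous $\psi:[0,1]\to[0,1]$ which vanishes at $0$ and $1$ and equals $1$ outside these neighbourhoods. If $\tilde\gamma\in\mathcal C_\epsilon$ is close enough to $\gamma$, then $\gamma+\psi(\tilde\gamma-\gamma)\in\mathcal C_\epsilon$. So Baire's theorem also applies in the space of curves with these endpoints, and the second assertion follows. □

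## 4. Minimization problems with a small solvability set

Fix $p>1$ and $\kappa\in(0,1]$, and keep the notation of (2.1) and Example 2.1. Let $X$ be the space of sequences $x=(x_0,x_1,x_2,\dots)$ with $x_0\in\mathbb R$, $x_k\in Y$ for $k\geqslant1$, and

$$\|x\|^p=|x_0|^p+\sum_{k\geqslant1}\|x_k\|^p<\infty .$$

Let $Q_kx=(x_0,\dots,x_k,0,\dots)$ and $X_k=Q_kX$. By Proposition 2.2, $X$ has modulus of convexity of power type $q$. Hence there is $c_0>0$ such that

$$\|Dn-r\nu\|\geqslant D-r+c_0r\|n-\nu\|^q\quad\text{whenever } \|n\|=\|\nu\|=1,\ D,r\geqslant0, \tag{4.1}$$

as one sees by applying a norming functional of $n$.

Let $(\rho_k)_{k\geqslant1}$ be a sequence of positive rationals in which each positive rational occurs infinitely often. We construct countable sets of *nodes*. A node $z$ of generation $k$ is a point of $X_k$, and it carries a tolerance $\eta_z>0$. Generation $0$ consists of the point $0$, with tolerance $1$.

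Suppose that generation $k-1$ has been defined. For each of its nodes $z$, put $r_z=\eta_z/4$. Choose $\sigma_z>0$ so small that, with $\beta_z=c^{p-2}\sigma_z^{p-1}$,

$$\sigma_z\leqslant r_z/8,\qquad k\beta_z\leqslant\rho_kr_z/8. \tag{4.2}$$

For $\alpha\in Y$ with $|\alpha|\leqslant k$, put

$$R_z(\alpha)=r_z-\beta_z\alpha(0)/\rho_k\in[\tfrac78r_z,\tfrac98r_z].$$

By separability, we can choose for each $j\geqslant4$ a *parent* in generation $k-1$, a unit vector $\nu_j\in X_{k-1}$ and a vector $\alpha_j\in Y$ with $|\alpha_j|\leqslant k$, in such a way that

(N1) $\alpha_j(i)=0$ for $i\geqslant j$;

(N2) for each node $z$ of generation $k-1$, each unit vector $\nu\in X_{k-1}$ and each $\alpha$ with $|\alpha|\leqslant k$, we have $(\nu_j,\alpha_j)\to(\nu,\alpha)$ along some sequence of indices $j\to\infty$ with parent $z$.

If $j$ has parent $z$, the $j$th node of generation $k$ and its tolerance are

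$$z_j=(z+r_j\nu_j,\ \alpha_j-\sigma_zv_j)\in X_{k-1}\oplus Y,\qquad r_j=R_z(\alpha_j)-2^{-j}r_z,\qquad \eta_{z_j}=2^{-j}a\sigma_z. \tag{4.3}$$

The dependence on $k$ is suppressed in this notation. We call $z_j$ a child of $z$. Note that $\frac12r_z\leqslant r_j\leqslant\frac98r_z$ and $\eta_{z_j}\leqslant\eta_z/2$, and that the tolerances of generation $k$ have sum at most $2^{-k}$.

For a node $z$ of generation $k$, let $T(z)=\{x:\|Q_kx-z\|\leqslant\eta_z\}$. Define

$$Z=\bigcap_{k\geqslant0}\ \bigcup_{z\text{ of generation }k}T(z),\qquad d(y)=\operatorname{dist}(y,Z),\qquad E=S(Z,0).$$

**Lemma 4.1.** (i) *$Z$ is nonempty, closed and totally disconnected, and $\{x_0:x\in Z\}$ is a Lebesgue null subset of $[-1,1]$.*

(ii) *If $z$ is a node of generation $k$ and $\|y\|\leqslant k+1$, then $d(y)\leqslant\|Q_ky-z\|+\eta_z$. If in addition $y$ has a nearest point in $Z$ which belongs to $T(z)$, then $\big|d(y)-\|Q_ky-z\|\big|\leqslant\eta_z$.*

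**Proof.** If $z_j$ is a child of $z$, then $T(z_j)\subseteq T(z)$, because $r_j+\eta_{z_j}\leqslant\eta_z$. If $z_i,z_j$ are children of $z$ and $i<j$, then by (N1) the $j$th coordinates of their last blocks differ by $a\sigma_z$. So $T(z_i)$ and $T(z_j)$ are at distance at least $a\sigma_z/2$. By induction, the sets $T(z)$ of each generation form a discrete family of closed sets.

Thus $Z$ is closed, and the sets $Z\cap T(z)$ are relatively clopen. They separate the points of $Z$, since the tolerances tend to $0$. The statement about $x_0$ follows from the bound on the sum of the tolerances.

Let $z$ and $y$ be as in (ii). Start from $z^{(k)}=z$. For $l>k$, use (N2) to choose a child $z^{(l)}$ of $z^{(l-1)}$ whose vector $\alpha_j$ satisfies $\|\alpha_j-y_l\|\leqslant\sigma_{z^{(l-1)}}$. The points $x^{(l)}=z^{(l)}+y-Q_ly$ then satisfy

$$\|x^{(l)}-x^{(l-1)}\|\leqslant\tfrac98r_{z^{(l-1)}}+3\sigma_{z^{(l-1)}}\leqslant\tfrac12\eta_{z^{(l-1)}} .$$

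Hence they converge to a point $x$ with $\|x-x^{(l)}\|\leqslant\eta_{z^{(l)}}$ for all $l\geqslant k$. It follows that $x\in Z$, so $Z\neq\emptyset$, and that $\|y-x\|\leqslant\|Q_ky-z\|+\eta_z$. For the last assertion, note that every point of $T(z)$ is at distance at least $\|Q_ky-z\|-\eta_z$ from $y$. □

For $k\geqslant1$, call a point $y$ *$k$-admissible* if $\|y\|\leqslant k$, $d(y)\geqslant2^{3-k}$, and

$$\lambda^{p-1}\in\rho_kM\quad\text{whenever } |\lambda-d(y)|\leqslant2^{2-k}. \tag{4.4}$$

The interiors of the intervals $\rho M$, for rational $\rho>0$, cover $(0,\infty)$. If $d^{p-1}$ maps a compact set into the interior of $\rho M$, then all points of that set are $k$-admissible for all large $k$ with $\rho_k=\rho$.

In the next lemma, $C$ denotes constants depending only on $p$, $\kappa$ and the value of $\rho_k$.

**Lemma 4.2.** *Let $z_j$ be a node of generation $k$ with parent $z$. Let $y$ be a $k$-admissible point which has a nearest point in $Z$ belonging to $T(z_j)$, and put $t=y_k(j)$. Then $t>0$ and*

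$$|\hat y_k-\hat\alpha_j|\leqslant3t,\qquad y_k(i)\leqslant4\theta t\quad\text{for } i>j, \tag{4.5}$$

$$\operatorname{dist}(Q_{k-1}y,\ z+\mathbb R\nu_j)\leqslant Ct^{1/q}. \tag{4.6}$$

*Let $\tilde y$ be another such point, for the same node $z_j$, with $\tilde y_k(j)\leqslant t\leqslant1$. If $d(y)=d(\tilde y)$, or if $y_0=\tilde y_0=2$, then*

$$\|Q_k(y-\tilde y)\|\leqslant Ct^{1/q}. \tag{4.7}$$

**Proof.** We drop the subscript $z$ from $\eta,r,\sigma,\beta,R$, and write $d=d(y)$, $\rho=\rho_k$, $\eta_j=\eta_{z_j}$ and $h=y_k-\alpha_j$. Let $D=\|Q_{k-1}y-z\|$. By Lemma 4.1(ii), $|D-d|\leqslant\eta\leqslant2^{1-k}$. In particular $0<D\leqslant C$, and $n=(Q_{k-1}y-z)/D$ is a unit vector. Put

$$D_1=\|Dn-r_j\nu_j\|,\qquad D_2=D-R(y_k).$$

Both numbers are within $2\eta$ of $d$, so they are at least $2\eta$.

By (N2), there are children $z_i$ of $z$ with $i\to\infty$ and $(\nu_i,\alpha_i)\to(n,y_k)$. Their tolerances tend to $0$. Applying Lemma 4.1(ii) to them and to $z_j$, we get

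$$d^p\leqslant D_2^p+(c\sigma)^p,\qquad D_1^p+\|h+\sigma v_j\|^p\leqslant(d+\eta_j)^p. \tag{4.8}$$

Let $\Delta=D_1-D+R(\alpha_j)$. By (4.1) and (4.3),

$$\Delta\geqslant2^{-j}r+\tfrac12c_0r\|n-\nu_j\|^q,\qquad \eta_j\leqslant\Delta/8. \tag{4.9}$$

Moreover, $D_1-D_2=\Delta-\beta h(0)/\rho$. The mean value theorem and (4.4) therefore give $\mu\in M$ with

$$D_1^p-D_2^p=p\mu\big(\rho\Delta-\beta h(0)\big),$$

and they also give $(d+\eta_j)^p-d^p\leqslant2p\rho\eta_j\leqslant p\rho\Delta/4$. By convexity,

$$\|h+\sigma v_j\|^p-(c\sigma)^p\geqslant p\beta c\big(\|h+\sigma v_j\|-c\sigma\big).$$

Substituting these three estimates in (4.8) and using $\mu\geqslant1$, we obtain

$$c\big(\|h+\sigma v_j\|-c\sigma\big)+\frac{\rho\Delta}{2\beta}\leqslant\mu h(0).$$

This is (2.2). Since $h(i)=y_k(i)$ for $i\geqslant j$, Example 2.1(2) yields $t>0$ and (4.5). Together with (4.2), it also yields $\|h\|\leqslant Ct$ and $\Delta\leqslant2\beta t/\rho\leqslant rt/4$. Hence, by (4.9),

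$$\eta_j\leqslant\Delta\leqslant t,\qquad\|n-\nu_j\|\leqslant Ct^{1/q}. \tag{4.10}$$

This proves (4.6).

We mark the corresponding quantities for $\tilde y$ by a tilde. We have

$$\|Q_k(y-\tilde y)\|\leqslant|D-\tilde D|+D\|n-\tilde n\|+\|h\|+\|\tilde h\|,$$

so it remains to show that $|D-\tilde D|\leqslant Ct^{1/q}$.

Suppose first that $y_0=\tilde y_0=2$. The zeroth components satisfy $Dn_0=\tilde D\tilde n_0\geqslant1$, because the zeroth component of $z$ lies in $[-1,1]$. Thus $|D-\tilde D|\leqslant D\tilde D|n_0-\tilde n_0|\leqslant Ct^{1/q}$.

Suppose next that $d(y)=d(\tilde y)$. Let $\Phi(\lambda)=(\lambda^p+(c\sigma)^p)^{1/p}$. By Lemma 4.1(ii),

$$|\Phi(D_1)-d|\leqslant\eta_j+\|h\|\leqslant Ct,$$

and likewise for $\tilde D_1$. Since $\Phi'\geqslant1/2$ on $[c\sigma,\infty)$, we get $|D_1-\tilde D_1|\leqslant Ct$. As $D=D_1+R(\alpha_j)-\Delta$, (4.10) gives $|D-\tilde D|\leqslant Ct$. □

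**Lemma 4.3.** *Let $K\subseteq E$ be compact. If $d$ is constant on $K$, or if $y_0=2$ for all $y\in K$, then $\dim K\leqslant1$.*

**Proof.** If $d=0$ on $K$, then $K\subseteq Z$, and Lemma 4.1(i) applies. Otherwise $d$ is positive on $K$. By Proposition 2.1(ii), we may assume that $d^{p-1}$ maps $K$ into the interior of $\rho M$ for one rational $\rho$.

Take $k$ with $\rho_k=\rho$ so large that all points of $K$ are $k$-admissible and

$$\epsilon_k:=\sup_{y\in K}\|y-Q_{k-1}y\|\leqslant1 .$$

On $K$, consider the pseudometrics

$$\varrho(x,y)=|\hat x_k-\hat y_k|,\qquad \varrho_1(x,y)=\|Q_k(x-y)\|\geqslant\varrho(x,y).$$

For each $y\in K$, choose $j(y)$ such that $T(z_{j(y)})$ contains a nearest point to $y$. For integers $j,l$ and $s=2^{-l}$, consider the set

$$\{y\in K:\ j(y)=j,\ s\leqslant y_k(j)<2s\}.$$

When it is nonempty, let $A_{j,l}$ be its open $\varrho_1$-neighbourhood of radius $\theta s$ in $K$, and give $A_{j,l}$ the scale $s\leqslant\epsilon_k$. By Lemma 4.2, these open sets cover $K$ and satisfy condition (a) of Lemma 2.1, with $C$ independent of $k$. Furthermore, each $y\in A_{j,l}$ satisfies

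$$(1-\theta)s<y_k(j)<(2+\theta)s,\qquad y_k(i)\leqslant9\theta s\quad\text{for } i>j. \tag{4.11}$$

We check condition (b) for the sets whose index $l$ has a fixed parity. Two of them with the same $j$ and scales $s'<s$ have $s'\leqslant s/4$. By (4.11), their $\varrho$-distance is at least

$$(1-\theta)s-(2+\theta)s/4\geqslant s/3,$$

so (b) holds vacuously for them.

Now take two sets with first indices $i<j$ and scales $s_i,s_j$, at $\varrho$-distance less than $\min\{s_i,s_j\}/3$. Comparing $j$th coordinates by means of (4.11), we find

$$(1-\theta)s_j<9\theta s_i+s_j/3 .$$

Hence $s_j\leqslant18\theta s_i=s_i/\Lambda$, as required.

Within each parity, group together the sets that can be joined by a chain. The unions of the groups are pairwise disjoint open sets. By Lemma 2.1, their norm diameters are at most $2C\epsilon_k^{1/q}+2\epsilon_k$. The two parities together give an open cover of $K$ in which no point belongs to more than two members. Since $K$ is compact, $\epsilon_k\to0$, and Proposition 2.1(i) completes the proof. □

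Write $X=\mathbb R\oplus_pX'$, where $X'=\ell_p(Y)$, and let $E'=\{x'\in X':(2,x')\in E\}$.

**Lemma 4.4.** *The sets $E\subseteq X$ and $E'\subseteq X'$ are Gauss null and $\Gamma$-null.*

**Proof.** By Lemma 4.1(i), there is a Borel null set $B\subseteq\mathbb R$ with $Z\subseteq\{x:x_0\in B\}$. The latter set is clearly Gauss null.

It is also $\Gamma$-null. For each $\epsilon>0$, the condition $\mathcal L\{D_1\gamma_0=0\}<\epsilon$ defines an open subset of $\Gamma(X)$. This subset is dense, as one sees by adding to $\gamma_0$ a suitable small multiple of the first variable. So $D_1\gamma_0\neq0$ almost everywhere for residually many $\gamma$. For such $\gamma$, Fubini's theorem gives $\mathcal L(\gamma_0^{-1}(B))=0$.

Let $W_{k,j}$ be the closed set of all $y$ with $y_k(j)\geqslant0$ that satisfy (4.5) and (4.6) for $t=y_k(j)$, and let $W_k=\bigcup_{j\geqslant4}W_{k,j}$. By Lemma 4.2, $E\setminus Z$ is covered by countably many Borel sets of the form

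$$W=\bigcap_{k\in I}W_k,\qquad I=\{k\geqslant k_0:\ \rho_k=\rho\}.$$

It suffices to treat one such set $W$.

*Gaussian measures.* Fix an integer $m\geqslant2q+1$, a point $x^0$ and linearly independent vectors $x^1,\dots,x^m$. For $\tau\in[0,1]^m$ put $x(\tau)=x^0+\sum_i\tau_ix^i$, and let $b_{k,j}=\sum_{i=0}^m|x^i_k(j)|$. Then

$$\sum_jb_{k,j}^2\leqslant(m+1)\sum_{i=0}^m|x_k^i|^2\to0\quad\text{as } k\to\infty .$$

For large $k$, the maps $\tau\mapsto Q_{k-1}x(\tau)$ are bi-Lipschitz with uniform constants. If $k\in I$ and $x(\tau)\in W_{k,j}$, then by (4.6) the point $Q_{k-1}x(\tau)$ is within distance $r=Cb_{k,j}^{1/q}$ of a fixed line. For $r>0$, the set of such $\tau$ is covered by $O(1/r)$ sets of diameter $O(r)$; for $r=0$ it is null. In either case its measure is $O(r^{m-1})=O(b_{k,j}^2)$.

Summing over $j$ and letting $k\to\infty$ in $I$, we conclude that $W$ is Lebesgue null on every $m$-dimensional affine subspace. A nondegenerate Gaussian measure on $X$ or on $X'$ is a convolution one factor of which is a nondegenerate Gaussian measure on an $m$-dimensional subspace. By Fubini's theorem, $W$ and its section by $\{x_0=2\}$ are Gauss null.

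*Generic surfaces.* We first note that, for $g\in C^1([0,1]^3)$ and $\tau^0\in[0,1]^3$,

$$\operatorname{vol}\{\tau:\ |\tau-\tau^0|\leqslant12g(\tau)\}\leqslant C_1\int_{[0,1]^3}\big(g^2+|\nabla g|^2\big), \tag{4.12}$$

with an absolute constant $C_1$. Indeed, if this set has volume $v$, then on at least half of it $g$ exceeds a fixed multiple of $v^{1/3}$. Hence $v$ is at most a constant times $\|g\|_{L_6}^2$, and the Sobolev inequality gives (4.12).

Let $\gamma\in\Gamma(X)$ and $0<\delta\leqslant1/4$. For $k\in I$ and $\lambda>0$, let $\gamma^{k,\lambda}$ be obtained from $\gamma$ by replacing its $k$th block by $\lambda(\tau_1e_1+\tau_2e_2+\tau_3e_3)$. The ranges of $\gamma$ and of each $D_i\gamma$ are compact. Therefore $\gamma^{k,\lambda}\to\gamma$ in $\Gamma(X)$ as $k\to\infty$ and $\lambda\to0$.

Let $\tilde\gamma$ be any surface such that $\tilde\gamma-\gamma^{k,\lambda}$ and its first three partial derivatives have supremum norm less than $\delta\lambda$. Fix the variables $\tau_4,\tau_5,\dots$, and regard $g=\tilde\gamma_k/\lambda$ as a map on $[0,1]^3$, with coordinates $g_j$. If $\pi$ is the orthogonal projection onto $\operatorname{span}\{e_1,e_2,e_3\}$, then

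$$|\pi g(\tau)-\pi g(\tau')|\geqslant\tfrac12|\tau-\tau'| .$$

Let $\tau^j$ minimize $|\pi g(\tau)-\pi\alpha_j/\lambda|$. If $\tilde\gamma(\tau)\in W_{k,j}$, then (4.5) gives

$$|\tau-\tau^j|\leqslant4|\pi g(\tau)-\pi\alpha_j/\lambda|\leqslant12g_j(\tau).$$

Also $\sum_{j\geqslant4}(g_j^2+|\nabla g_j|^2)\leqslant4\delta^2$. By (4.12) and Fubini's theorem,

$$\mathcal L(\tilde\gamma^{-1}(W))\leqslant4C_1\delta^2 .$$

For each $\delta$, this inequality therefore holds on a dense open subset of $\Gamma(X)$, and so $W$ is $\Gamma$-null. Only one block with $k\geqslant1$ was modified, so the same argument applies within the hyperplane $\{x_0=2\}$. This hyperplane misses $Z$, and the assertions about $E'$ follow. □

We can now state the main results.

**Theorem 4.1.** *Let $p>1$ and $\epsilon>0$. There are a uniformly convex norm on $\ell_p(\ell_2)$ which is $(1+\epsilon)$-equivalent to the usual one, a nonempty closed set $Z'$, and a bounded lower semicontinuous function $J:Z'\to\mathbb R$ such that*

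(i) *every compact subset of $S(Z',J)$ has dimension at most one;*

(ii) *$S(Z',J)$ is Gauss null and $\Gamma$-null.*

**Proof.** Choose $\kappa$ with $\sqrt{1+4\kappa}\leqslant1+\epsilon$, and use the space $X'$. Let $Z'$ be the projection of $Z$ to $X'$, and put

$$J(z')=\min\{|2-\lambda|^p:\ (\lambda,z')\in Z\}.$$

Since $Z$ is closed and $|\lambda|\leqslant1$ on $Z$, the minimum exists, $Z'$ is closed, $J$ is lower semicontinuous, and $1\leqslant J\leqslant3^p$. The problem $\min_J(x',Z')$ has a solution exactly when $(2,x')$ has a nearest point in $Z$. Thus $S(Z',J)=E'$, and Lemmas 4.3 and 4.4 apply. □

**Theorem 4.2.** *Let $\epsilon>0$. There are a norm on $\ell_2$ which is $(1+\epsilon)$-equivalent to the Hilbert norm and has modulus of convexity of power type $2$, and a nonempty closed set $Z$, with the following property. The set of all points which have a nearest point in $Z$ is Gauss null and $\Gamma$-null, and each of its compact subsets has dimension at most two.*

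**Proof.** Use the space $X$ with $p=2$ and with $\kappa$ as above. The set in question is $E$, which is null in both senses by Lemma 4.4. If $K\subseteq E$ is compact, then the fibres of $d:K\to\mathbb R$ have dimension at most one by Lemma 4.3. Hence $\dim K\leqslant2$ by Proposition 2.1(iii). □

The following corollary shows that Theorem 3.1 has no analogue for two parameters, whatever the value of $p>1$.

**Corollary 4.1.** *Take the norm and the data of Theorem 4.1. For a generic continuous curve $\gamma$, the problem $\min_J(\gamma(\tau),Z')$ has a solution for every $\tau\in[0,1]$. For every continuous injective map $\gamma$ of $[0,1]^2$ into the space, it has no solution for a dense set of $\tau\in[0,1]^2$.*

**Proof.** The first assertion follows from Theorem 3.1. For the second, the image of each closed subsquare is a compact set of dimension two, so it is not contained in $S(Z',J)$. □

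## 5. Concluding remarks

By [6], the set in Theorem 4.2 has $\sigma$-porous complement. Thus the known category and porosity theorems for uniformly convex spaces have no counterpart for either notion of null set in Definition 2.2. The $\Gamma$-almost everywhere existence of nearest points in Hilbert space can be destroyed by an arbitrarily small change of the norm which preserves the power type of the modulus of convexity.

Approximative compactness in Theorem 3.1 cannot be replaced by well-posedness. If $Z$ consists of two points in a Hilbert space and $J\equiv0$, then every curve joining them meets a point with two solutions.

We leave three questions open. First, the dimension bound in Theorem 4.1 is optimal by Theorem 3.1, but we do not know whether the bound two in Theorem 4.2 can be lowered to one. Second, our norms have vertices, and we have not determined whether they can be made Fréchet smooth. Third, we do not know whether Theorem 3.1 holds for $p>1$ in every reflexive Kadec space, where generic solvability is available from [16].
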